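\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Ghosts of FROCC: Counting the Empty Regions That No Projection Rejects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-class classifier FROCC accepts a point if each of its random projections falls in an interval occupied by the training data. Even when every direction is used, the accepted set can have connected components that contain no data. We call these \emph{ghosts} and count them. For data forming $k$ clusters in dimension $d\ge k-1$, the maximum number of components is exactly $\sum_{i\le d}\binom{2^{k-1}-1}{i}$, which reaches $2^{2^{k-1}-1}$. In fixed dimension, with $n$ points and separation parameter $\eps$, it is $\Theta(\min\{n,1/\eps,k^d\}^d)$. A sample from a single Gaussian already has $\eps^{-d+o(1)}$ ghosts when $\eps=n^{-\alpha}$, $0<\alpha<1$. As a consequence, the planar $\Theta(k^4)$ bound for the coverage of an opaque forest extends to $\Theta(k^{d^2})$ components in $\RR^d$.
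\end{abstract}

\section{Introduction}

A one-class classifier is trained on normal examples alone and must decide which other points to treat as normal. Its output is a region of the input space. Any part of that region that is detached from the data is a place where an anomaly can pass unnoticed.

FROCC, introduced by Bhattacharya, Varambally, Bagchi and Bedathur~\cite{frocc}, builds its region from $m$ random one-dimensional projections. Along each direction it groups the projected data into intervals, and starts a new interval at every gap longer than an $\eps$ fraction of the range. A query is accepted if it lands in an interval along every direction. For $\eps=1$ the region shrinks to the convex hull of the data as $m$ grows. A smaller $\eps$ is meant to let the classifier describe several clusters separately.

The method relies on each outlier being exposed by some direction, and the error bound in~\cite{frocc} assumes that such directions exist. We ask what is left when all directions have been tried: \emph{does FROCC return one piece for each cluster, and if not, how many extra pieces can it create?} The extra pieces, which we call ghosts, are accepted for every $m$ and every draw of the directions.

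There can be very many. Four clusters in $\RR^3$ can produce $60$ ghosts, and six clusters in $\RR^{31}$ can produce $2^{31}-6$. Both numbers are best possible.

\paragraph{Our contributions.}
\begin{itemize}
\item We bound the number of components in terms of the number $k$ of clusters and the dimension $d$, and show that the bound is attained if and only if $d=1$ or $d\ge k-1$ (Theorem~\ref{thm:exact}).
\item In every fixed dimension we find the order of the maximum jointly in $k$, $\eps$ and the sample size $n$ (Theorem~\ref{thm:fixed}). We also find the order of its logarithm uniformly in $k>d$ (Proposition~\ref{prp:uniform}).
\item For any small fixed $\eps$ and unrestricted dimension, we show that the maximum number of ghosts of $n$ points is $2^{\Theta(n)}$ (Theorem~\ref{thm:code}).
\item We show that Gaussian samples attain the worst-case exponent in $\eps$ (Theorem~\ref{thm:gauss}).
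\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} defines the limiting region. The worst case is treated in Section~\ref{sec:theory} and Gaussian data in Section~\ref{sec:gauss}. Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Classification by Random Projection.}
The analysis in~\cite{frocc} concerns stability for $\eps=1$, monotonicity in $m$ and $\eps$, and the probability of accepting a point that some direction rejects. Boutin and Coupkova~\cite{boutin} study generalization for a two-class method that thresholds a random projection. Our subject is the set that survives all projections.

\paragraph{Opaque Forests.}
The closest work to ours is that of Beingessner and Smid~\cite{bs}. The \emph{coverage} of a family of planar segments is the set of points through which every line meets a segment. They show that its worst-case complexity for $k$ segments is $\Theta(k^4)$. Their lower bound uses a regular polygon with small openings at its corners, and we borrow the idea of forcing hyperplanes through small openings. Barba et al.~\cite{barba} give a preprocessing algorithm for the planar problem. We know of no earlier sharp count in dimension three or more. Corollary~\ref{cor:cover} gives one in every dimension.

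\paragraph{Projective Convexity.}
Sets whose complement is a union of hyperplanes are called linearly convex~\cite{aps}. Toda~\cite{toda} studies them in real projective space as saturated multi-convex sets. He shows that their components are convex, develops their duality, and notes that three components can force a fourth. Parts (a)--(c) of Lemma~\ref{lem:cuts} adapt these ideas to FROCC. Given them, the inequality in Theorem~\ref{thm:exact} is a routine double use of Schl\"afli's count of cells~\cite{cover}. The new part of that theorem is the determination of when it is attained. Other borrowed tools are credited where they are used.

\section{The Limiting Region of FROCC}\label{sec:def}

We use the linear kernel throughout. Let $S\subset\RR^d$ be a set of $n$ points with convex hull $K$, and let $0<\eps\le1$. For an affine function $f$ put $\osc f=\max_Sf-\min_Sf$, and let $W(w)=\osc\ip{w}{\cdot}$.

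\begin{definition}[Limiting region, clusters and ghosts]
For $w\ne0$ let $R_w$ be the union of the intervals $[\ip wx,\ip w{x'}]$ over all $x,x'\in S$ with $0\le\ip w{x'-x}\le\eps W(w)$. The \emph{limiting region} is
\[A=\{y\in\RR^d:\ip wy\in R_w\text{ for all }w\neq0\}.\]
We write $N$ for its number of connected components. A \emph{cluster} is a nonempty intersection of $S$ with a component. A \emph{ghost} is a component disjoint from $S$.
\end{definition}

The set $R_w$ is the union of the intervals that FROCC stores for the direction $w$. (The definition in~\cite{frocc} leaves a gap of exactly $\eps W(w)$ undecided; we close it.) Clearly $S\subset A\subset K$, and with $k$ clusters there are $N-k$ ghosts.

For a small example, shorten the three sides of a triangle slightly, take $\eps$ small, and sample the sides densely. A line parallel to a side and just inside it separates that side from the other two and from the centroid. But every line through the centroid crosses a shortened side. So the centroid lies in a ghost.

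\begin{definition}[Cut]
An affine function $f$ is a \emph{cut} if it has no zero in $S$ and $f(x)-f(x')>\eps\osc f$ whenever $x,x'\in S$ and $f(x)>0>f(x')$.
\end{definition}

\begin{lemma}\label{lem:cuts}
\begin{enumerate}
\item[(a)] A point lies in $A$ if and only if no cut vanishes at it.
\item[(b)] Cuts with the same signs on $S$ have the same signs on $A$.
\item[(c)] Two points of $A$ lie in different components if and only if some cut has opposite signs at them. The components are convex and finite in number.
\item[(d)] If $y,y'$ lie in different components, then $|\ip w{y-y'}|>\eps W(w)$ for some $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $\ip wy\notin R_w$ exactly when $\ip w{\cdot-y}$ is a cut.

The cuts with given signs on $S$ are described by finitely many strict linear inequalities, so they form an open convex cone. None of them vanishes at a point of $A$, which gives (b).

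If a cut has opposite signs at two points of $A$, its zero set separates them and misses $A$. If no cut does, then no cut vanishes on the segment joining them. Together with (b) this gives (c).

For (d), take a cut with $f(y)>0>f(y')$. Since $A\subset K$, it takes both signs on $S$. Let $a$ be its least positive value and $b$ its largest negative value on $S$. Then $f-t$ is a cut for $b<t<a$, so $f(y)-f(y')\ge a-b>\eps\osc f$.
\end{proof}

Thus two training points belong to one cluster exactly when FROCC puts them in the same interval along every direction.

\paragraph{Finitely many directions.} Let $A_m\supset A$ be the set accepted with independent uniform directions $w_1,\dots,w_m$. Almost surely the sequence $(w_i)$ is dense in the sphere. The directions that reject a given point form an open set, so $\bigcap_mA_m=A$. Since the cones of cuts are open, each eventually contains a cut with gradient parallel to some $w_i$. Hence for all large $m$, different components of $A$ lie in different components of $A_m$.

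\section{Theoretical Analysis}\label{sec:theory}

This section establishes three facts about the worst case:
\begin{enumerate}
\item in high dimension, $N$ can be doubly exponential in the number of clusters;
\item in fixed dimension, its order is set by the smallest of $n$, $1/\eps$ and $k^d$; and
\item for fixed $\eps$, it can be exponential in the size of the training set.
\end{enumerate}

\subsection{The exact maximum in high dimension}

\subsubsection{Terminology and notation}
Put $\Phi_d(r)=\sum_{i=0}^d\binom ri$. A list of linear forms on $\RR^{d+1}$ is in \emph{general position} if any $d+1$ or fewer of them are linearly independent. We identify affine functions on $\RR^d$ with linear forms on $\RR^{d+1}$ through $y\mapsto(y,1)$.

\begin{fact}[Schl\"afli; see~\cite{cover,zaslavsky}]\label{fact}
The kernels of $r$ nonzero linear forms divide $\RR^{d+1}$ into at most $2\Phi_d(r-1)$ open cells. Equality holds if and only if the forms are in general position.
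\end{fact}

A cut has constant sign on each cluster, so it has a \emph{pattern} $\sigma\in\{\pm1\}^k$. Let $\Sigma=-\Sigma$ be the set of patterns of cuts. It contains $\mathbf1=(1,\dots,1)$. A \emph{selection} is a choice of one cut $f_\sigma$ with each pattern $\sigma\in\Sigma$, such that $f_{-\sigma}=-f_\sigma$. When we speak of general position, each pair $\pm f_\sigma$ is counted once.

\subsubsection{Results}

\begin{theorem}\label{thm:exact}
If $S\subset\RR^d$ has $k$ clusters, then
\begin{equation}\label{eq:main}
N\le\Phi_d\bigl(\Phi_d(k-1)-1\bigr).
\end{equation}
Equality holds for some $S$ and $\eps$ if and only if $d=1$ or $d\ge k-1$. In particular, the maximum of $N$ is $\Phi_d(2^{k-1}-1)$ for $d\ge k-1$, and it is $2^{2^{k-1}-1}$ for $d\ge2^{k-1}-1$.
\end{theorem}

\begin{proof}[Proof of the inequality]
Put $D=\Phi_d(k-1)$ and pick a point $x_i$ in each cluster. Fact~\ref{fact}, applied to the forms $f\mapsto f(x_i)$, gives $|\Sigma|\le2D$. Now take any selection, and one point $y$ from each component. By Lemma~\ref{lem:cuts}(b,c), and because $f_{\mathbf1}>0$ on $A$, the points $\pm(y,1)$ lie in $2N$ different cells of the selection. Hence $N\le\Phi_d(|\Sigma|/2-1)\le\Phi_d(D-1)$.
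\end{proof}

To attain the bound, every pattern must occur. At the same time, the cuts with a given pattern must have almost no room to move, since otherwise they sweep out cells.

\begin{proof}[Proof of attainment]
For $d=1$ the bound is $k$, and $k$ points with a small $\eps$ attain it. Let $d\ge k-1$.

\emph{Step 1: the arrangement.} Start from the forms $x\mapsto\sum_{i\le k}\sigma_ix_i$ on $\RR^{d+1}$, for $\sigma\in\{\pm1\}^k$. Perturb them slightly to forms $f_\sigma=-f_{-\sigma}$ in general position. Identify $\RR^d$ with the hyperplane $\{f_{\mathbf1}=1\}$. By Fact~\ref{fact}, the $f_\sigma$ divide it into $\Phi_d(2^{k-1}-1)$ cells. The cone
\[P_i=\{x\in\RR^{d+1}:f_\tau(x)\ge0\text{ for all }\tau\text{ with }\tau_i=1\}\]
has the basis vector $e_i$ in its interior. So it is the closed cone over one of these cells, which we call $Q_i$. The cells $Q_1,\dots,Q_k$ are distinct.

\emph{Step 2: a linear form that changes sign on no $Q_i$ is a multiple of some $f_\sigma$.} Let $g$ be such a form, and choose $\sigma$ with $\sigma_ig\ge0$ on $P_i$ for all $i$. Put
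\[z=\sum_{j\le k}\sigma_je_j,\qquad p_i=\sigma_ie_i-\frac{f_\sigma(\sigma_ie_i)}{f_\sigma(z)}\,z .\]
Then $\sum_ip_i=0$ and $f_\sigma(p_i)=0$. Moreover,
\begin{equation}\label{eq:pin}
f_\tau(p_i)>0\quad\text{whenever }\tau_i=\sigma_i\text{ and }\tau\ne\sigma .
\end{equation}
Indeed, before the perturbation this number is $1-\ip\sigma\tau/k\ge2/k$, and a small perturbation preserves these finitely many strict inequalities.

It follows that $\sigma_ip_i\in P_i$, so $g(p_i)\ge0$ for all $i$. These numbers sum to zero, so $g(p_1)=0$. By Farkas' lemma applied to $P_1$, we have $g=\sum_{\tau_1=\sigma_1}\lambda_\tau f_\tau$ with $\lambda_\tau\ge0$. Evaluating at $p_1$ and using~\eqref{eq:pin} gives $\lambda_\tau=0$ for $\tau\ne\sigma$.

\emph{Step 3: the training set.} Let $Y$ be a union of closed balls, one inside each cell. Let $G$ be the compact set of affine functions with unit gradient that vanish somewhere on $Y$. By Step 2, each $g\in G$ takes both signs on some $Q_i$. By compactness there are convex bodies $C_i\subset Q_i$ and $\gamma>0$ such that each $g\in G$ takes both values $\pm\gamma$ on some $C_i$. Put $C=\bigcup_iC_i$, and choose $\eps$ so that
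\[2\min_C|f_\sigma|>\eps\,(\max_Cf_\sigma-\min_Cf_\sigma)\quad\text{for all }\sigma.\]

Let $S\subset C$ be any finite set such that every point of each $C_i$ is within $\eta$ of $S\cap C_i$. Every $f_\sigma$ is a cut. If $g$ has unit gradient, its consecutive values on $S\cap C_i$ differ by at most $2\eta$, while $\osc g$ is at least the minimal width of $C_1$ less $2\eta$. So for small $\eta$ no cut takes both signs on any $S\cap C_i$, and these $k$ sets are the clusters. If also $\eta<\gamma$, each $g\in G$ takes both signs on one of them and is therefore not a cut. Hence $Y\subset A$, and $N\ge\Phi_d(2^{k-1}-1)$. This equals the bound, since $\Phi_d(k-1)=2^{k-1}$.
\end{proof}

By Step 3, a sample from any distribution with support $C$ almost surely attains the bound once it is large enough, and every ghost then contains a ball. When $d\ge2^{k-1}-1$, the maps $\sigma\mapsto\operatorname{sign}f_\sigma(y)$ match the components with all the odd Boolean functions of $k$ variables. The clusters are the $k$ coordinate functions.

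\begin{proof}[Proof that equality fails when $d\ge2$ and $k\ge d+2$]
Suppose that equality holds. The proof of the inequality then shows that \emph{every} selection is in general position. It also shows that the forms $f\mapsto f(x_i)$ are in general position, and that $\Sigma$ lists all the cells of their arrangement $\mathcal H$. We prove that every cell of $\mathcal H$ is simplicial, and then that this is impossible.

By adding constants, choose a selection with $|f_\tau|>\frac\eps2\osc f_\tau$ on $S$ for every $\tau$. Fix $\sigma\in\Sigma$. Let $L_i$ be the cone generated by the $f_\tau$ with $\tau_i=\sigma_i$. It is pointed, because $\sigma_if_\tau(x_i)>0$ for all its generators. By general position it is full-dimensional, and each facet contains exactly $d$ generators.

Let $L=\bigcap_iL_i$ and $0\ne g\in L$. Write $g=\sum\lambda_\tau f_\tau$ as a member of $L_i$. On the $i$th cluster,
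\[\sigma_ig>\frac\eps2\sum\lambda_\tau\osc f_\tau\ge\frac\eps2\osc g.\]
So $g$ is a cut with pattern $\sigma$.

We claim that $L$ is the ray spanned by $f_\sigma$. Otherwise $L$ has an extreme ray spanned by some $g$ not parallel to $f_\sigma$. The facet hyperplanes of the $L_i$ that contain $g$ intersect in the line $\RR g$, so one of them misses $f_\sigma$. That hyperplane contains $g$ and $d$ generators $f_\tau$ with $\tau\ne\pm\sigma$. Replacing $\pm f_\sigma$ by $\pm g$ gives a selection that is not in general position. This proves the claim.

Let $\bar L_i$ be the image of $L_i$ in $\RR^{d+1}/\RR f_\sigma\cong\RR^d$. If the image of $h$ lies in every $\bar L_i$, then $h+sf_\sigma\in L$ for large $s$. So $\bigcap_i\bar L_i=\{0\}$. In particular $f_\sigma$ lies on the boundary of some $L_j$. It is then one of the $d$ independent generators of a facet, so it spans an extreme ray, and $\bar L_j$ is pointed. Helly's theorem, applied in a $(d-1)$-dimensional base of $\bar L_j$, gives a set $I\ni j$ of at most $d+1$ indices with $\bigcap_{i\in I}\bar L_i=\{0\}$.

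If $\tau\in\Sigma$ agrees with $\sigma$ on $I$, then $f_\tau\in\bigcap_{i\in I}L_i$. So $f_\tau$ is parallel to $f_\sigma$, and $\tau=\sigma$. Hence every facet of the cell $\sigma$ has its index in $I$. The cell is a pointed cone in $\RR^{d+1}$, so it is simplicial with exactly $d+1$ facets.

Finally, consider a cell with facet indices $I$, and its neighbour across the facet $i$. For $j\in I\setminus\{i\}$, the facets $i$ and $j$ meet in a face of dimension $d-1\ge1$. By general position, no third hyperplane of $\mathcal H$ passes through a generic point of that face. So $j$ also indexes a facet of the neighbour, whose facet indices are therefore again $I$. Passing from neighbour to neighbour, we find that only $d+1$ hyperplanes of $\mathcal H$ carry facets. This contradicts $k\ge d+2$.
\end{proof}

\subsection{The order of the maximum in fixed dimension}

We first give two bounds that do not involve $k$. The first uses the volume argument of Danzer and Gr\"unbaum~\cite{dg}.

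\begin{proposition}\label{prp:pack}
If the affine hull of $S$ has dimension at most $d$, where $d\geq 1$, then $N\le(1+1/\eps)^d$ and $N\le(dn)^d$.
\end{proposition}
\begin{proof}
Working in the affine hull, we may assume that $K$ is $d$-dimensional, so that $W$ is a norm. Take one point $y$ from each component. By Lemma~\ref{lem:cuts}(d) the sets $y+\eps K$ are disjoint. They lie in $(1+\eps)K$, and comparing volumes gives the first bound.

For the second, take an Auerbach basis $w_1,\dots,w_d$ of the norm $W$. This means that $W(w_j)=1$ and that every $w=\sum c_jw_j$ has $|c_j|\le W(w)$. By Lemma~\ref{lem:cuts}(d), any two of our points satisfy $|\ip{w_j}{y-y'}|>\eps/d$ for some $j$. Each $R_{w_j}$ is covered by $dn$ intervals of length $\eps/d$, so there are at most $(dn)^d$ points.
\end{proof}

The remaining constructions use one family of training sets, which lets us prescribe the cuts.

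\begin{definition}[Punctured star]
Let $0<\delta\le1/20$, $T\ge6$ and $\eps\le\delta/(2T)$. Let $a_1,\dots,a_J$ be vectors with $\|a_j\|_1=1$, where $J\ge d$ and $a_j=e_j$ for $j\le d$. Let $U_1,\dots,U_J\subset[1/3,2]$ be finite. The \emph{punctured star} consists of the $2d$ points $\pm\frac{\delta}{2\eps}e_i$ together with the points
\[sa_j,\qquad s\in\delta\mathbb Z\cap[-T,T],\qquad|us-1|\ge2\delta\text{ for all }u\in U_j .\]
\end{definition}

For $v\in\RR^d$ we write $g_v=\ip v\cdot-1$.

\begin{lemma}\label{lem:star}
A punctured star has at most $2d+J(2T/\delta+1)$ points and at most $2d+\sum_j(|U_j|+1)$ clusters. Moreover:
\begin{enumerate}
\item[(a)] If $\ip v{a_j}\in U_j\cup\{0\}$ for all $j$, then $g_v$ is a cut.
\item[(b)] Every cut is a multiple of some $g_v$ such that, for each $j$, the number $\ip v{a_j}$ has absolute value below $2/T$ or lies within $10\delta$ of $U_j$.
\end{enumerate}
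\end{lemma}
\begin{proof}
The star lies in the convex hull of its first $2d$ points, so $\eps W(v)=\delta\|v\|_\infty$. Hence no cut separates two training points $sa_j$ and $(s+\delta)a_j$. Each $u\in U_j$ deletes one interval of values of $s$, which gives the two counts.

In (a) we have $|g_v|\ge2\delta$ on $S$, while $\eps W(v)\le2\delta$.

For (b), every cut is a multiple of some $g_v$ because $0\in S$. Suppose that $\nu=\ip v{a_j}$ has $|\nu|\ge2/T$. Then $g_v$ vanishes at $sa_j$, where $s=1/\nu\in[-T/2,T/2]$. So one of two consecutive multiples of $\delta$ enclosing $s$ was deleted, say by $u\in U_j$. This gives $|us-1|<4\delta$, that is, $|u-\nu|<4\delta|\nu|$. Hence $|\nu|\le5/2$ and $|u-\nu|\le10\delta$.
\end{proof}

We record a special case. Take $J=d$, $T=6$, $\kappa=1/(10d)$, $\delta\le\kappa/10$ and $U_j\subset[1-\kappa,1+\kappa]$. Put
\[U=U_1\times\dots\times U_d,\qquad B_0=\{y:|dy_j-1|<\kappa\text{ for all }j\}.\]
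Every $g_u$ with $u\in U$ is a cut, and
\begin{equation}\label{eq:box}
y\in B_0\ \text{ and }\ \min_{u\in U}|g_u(y)|>11\delta\quad\Longrightarrow\quad y\in A .
\end{equation}
To see this, let a cut $g_v$ vanish at $y\in B_0$. By Lemma~\ref{lem:star}(b), every $v_j$ is at most $1+2\kappa$. If some $|v_j|$ were below $1/3$, we would have $\ip vy\le(1+\kappa)(1+2\kappa-\frac2{3d})<1$. So $\|v-u\|_\infty\le10\delta$ for some $u\in U$, and then $|g_u(y)|\le10\delta\|y\|_1\le11\delta$.

\begin{theorem}\label{thm:fixed}
Fix $d\ge2$. For all $n$, $k$ and $\eps$, the maximum of $N$ over sets with at most $n$ points and at most $k$ clusters is
\[\Theta\bigl(\min\{n,\,1/\eps,\,k^d\}^d\bigr),\]
with constants depending only on $d$.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prp:pack} and~\eqref{eq:main}, since $\Phi_d(r-1)\le r^d$. Below, $c$ and $C$ denote positive constants depending only on $d$.

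For the lower bound, let $q$ be large and use the special case above with $\delta=c_0q^{-d}$. Let each $U_j$ consist of $q$ uniform points of $[1-\kappa,1+\kappa]$, all independent. For every $\eps\le\delta/12$, the star has $O(q^d)$ points and $O(q)$ clusters. We show that some outcome has $N\ge cq^{d^2}$.

Let $y^0=(1/d,\dots,1/d)$. Choose linearly independent vectors $b_1,\dots,b_d$ in $(1-\kappa,1+\kappa)^d$ with $\ip{b_s}{y^0}=1$. Choose $\rho>0$ so that the balls $B(b_s,\rho)$ lie in this cube and
\begin{equation}\label{eq:basis}
\max_s|\ip{b_s}z|\ge2\rho|z|\quad\text{for all }z.
\end{equation}
Let $B_1\subset B_0$ be a ball about $y^0$ so small that, for $y\in B_1$, the hyperplane $\{u:\ip uy=1\}$ passes within $\rho/2$ of each $b_s$. Fix $y\in B_1$.

\emph{The point is usually accepted.} For each of the $q^d$ tuples $u\in U$, the variable $g_u(y)$ has density at most $C$, even given all but one coordinate of $u$. By~\eqref{eq:box}, $\Pr\{y\notin A\}\le Cq^d\delta\le1/4$ if $c_0$ is small.

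\emph{Its component is usually small.} Let $h=\lambda q^{-d}$ for a large constant $\lambda$. Let $X_s^\pm$ count the $u\in U\cap B(b_s,\rho)$ with $0<\pm g_u(y)<h$. For large $q$, each such count $X$ has $\mathrm EX\ge c\lambda$. Tuples that share no coordinate are independent. At most $dq^{2d-1}$ ordered pairs of distinct tuples share a coordinate, and both members of such a pair are counted with probability at most $Ch^2$. So $\operatorname{Var}X\le\mathrm EX+C\lambda^2/q$, and Chebyshev's inequality gives
\[\Pr\{X=0\}\le C/\lambda+C/q.\]
For large $\lambda$ and $q$, therefore, with probability at least $1/2$ we have $y\in A$ and all $2d$ counts are positive. Call $y$ \emph{good} in this event.

Let $y$ be good, and let $y+z$ lie in its component. No $g_u$ changes sign between the two points. So for each $s$ there are $u,u'\in B(b_s,\rho)$ with $\ip uz>-h$ and $\ip{u'}z<h$. Hence $|\ip{b_s}z|\le h+\rho|z|$, and~\eqref{eq:basis} gives $|z|\le h/\rho$.

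By Fubini's theorem, for some outcome the good points fill at least half of $B_1$. Their components have volume at most $Ch^d$, so $N\ge cq^{d^2}$.

Finally put $\mu=\min\{n,1/\eps,k^d\}$ and $q=\lfloor c_1\mu^{1/d}\rfloor$. For small $c_1$ the star meets all three constraints. If $q$ is too small for the argument above, then $\mu$ is bounded and $N\ge1$ suffices.
\end{proof}

\begin{proposition}\label{prp:uniform}
For $k>d\ge2$, the maximum of $\log N$ over all $\eps$ and all sets with at most $k$ clusters is $\Theta(d^2\log(2k/d))$, with absolute constants.
\end{proposition}
\begin{proof}
Since $\Phi_d(k-1)\le(ek/d)^d$, inequality~\eqref{eq:main} gives $N\le(ek/d)^{d^2}$. For $k<6d$, Theorem~\ref{thm:exact} with $d+1$ clusters gives $N\ge((2^d-1)/d)^d$, which suffices.

For $k\ge6d$, put $q=\lfloor k/(2d)\rfloor-1\ge2$ and $r=\lfloor d/2\rfloor$. Use the special case with $U_j=\{1+\kappa i/q:i\in\mathbb Z,\ |i|<q\}$. It has at most $2d+2qd\le k$ clusters. For $z\in\{0,\dots,q-1\}^r$, define $u\in U$ by $u_{2i-1}=1+\kappa z_i/q$ and $u_{2i}=1-\kappa z_i/q$, with $u_d=1$ if $d$ is odd. Then
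\[g_u(y)=\Bigl(\sum_jy_j-1\Bigr)+\frac\kappa q\sum_{i\le r}(y_{2i-1}-y_{2i})z_i .\]
This is an affine function of $z$, and its coefficients cover a neighbourhood of $0$ as $y$ ranges over $B_0$. So every threshold function on the grid is the sign pattern of some $y\in B_0$. For small $\delta$, by~\eqref{eq:box}, these finitely many points lie in $A$, and they lie in different components.

It remains to bound the number $t_r$ of threshold functions, which we do by Muroga's induction~\cite{muroga}. Clearly $t_1\ge q$. Represent a threshold function on the layer $z_r=0$ by an affine function with distinct values there. Varying the coefficient of $z_r$ gives more than $q^{r-1}$ patterns on the layer $z_r=1$. So $t_r\ge q^{r-1}t_{r-1}$, and $t_r\ge q^{1+r(r-1)/2}$.
\end{proof}

\begin{corollary}\label{cor:cover}
Given $k$ compact connected sets in $\RR^d$, consider the points through which every hyperplane meets one of the sets. This coverage has at most $\Phi_d(\Phi_d(k-1)-1)$ components. Convex bodies attain the bound when $d\ge k-1$. For fixed $d\ge2$ the maximum is $\Theta(k^{d^2})$, even for segments.
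\end{corollary}
\begin{proof}
Take as cuts the affine functions with no zero on the sets. Lemma~\ref{lem:cuts}(a--c) and the proof of~\eqref{eq:main} carry over. The bodies $C_i$ of Step 3 attain the bound. For segments, replace each run of consecutive points in the star of Theorem~\ref{thm:fixed} by a very slightly longer segment containing it, and drop the first $2d$ points. Parts (a) and (b) of Lemma~\ref{lem:star} still hold, and the lower bound used nothing else about cuts.
\end{proof}

\subsection{Ghosts can grow exponentially with $n$}

The sets in Theorem~\ref{thm:exact} may need a tiny $\eps$ and a huge sample. Neither is needed for the ghosts to outnumber the training points exponentially. We use Gallager's theorem on low-density parity-check codes~\cite{gallager}: there is $\beta>0$ such that, for every large multiple $d$ of $6$, some $d/2$ parity checks on six bits each define a binary linear code of length $d$ with minimum distance at least $\beta d$.

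\begin{theorem}\label{thm:code}
There are absolute constants $\eps_0,c>0$ such that, for every $\eps\le\eps_0$ and all large $n$, some set of at most $n$ points has at least $2^{cn}$ ghosts. No set of $n$ points, in any dimension, has more than $(1+1/\eps)^{n-1}$ components.
\end{theorem}
\begin{proof}
The second statement follows from Proposition~\ref{prp:pack}. For the first, put $\gamma=\min\{\beta^2/5,1/13\}$, $\delta=\gamma/10$, $T=2/\gamma$ and $\eps_0=\delta/(2T)$. Form the punctured star with $U_j=\{1\}$ for $j\le d$ and one further vector for each parity check. This vector is the average of the six basis vectors in the check, and its set is $\{1/3,2/3,1\}$. The star has $O(d)$ points.

By Lemma~\ref{lem:star}(a), $g_z$ is a cut for every codeword $z\in\{0,1\}^d$. Conversely, if $g_v$ is a cut, then $\|v-z'\|_\infty\le\gamma$ for some $z'\in\{0,1\}^d$. The average of $z'$ over any check is a multiple of $1/6$ that lies within $2\gamma<1/6$ of a multiple of $1/3$. So $z'$ is a codeword.

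For a nonzero codeword $z$ put $y_z=(2z-\mathbf1)/(\|z\|_1-\beta d/2)$. Then $\|y_z\|_1\le2/\beta$, and for every codeword $z'$,
\[g_{z'}(y_z)=\frac{\beta d/2-\|z-z'\|_1}{\|z\|_1-\beta d/2}.\]
This is at least $\beta/2$ if $z'=z$ and at most $-\beta/2$ otherwise. Replacing $z'$ by $v$ changes it by at most $2\gamma/\beta<\beta/2$. So no cut vanishes at $y_z$, and $g_z$ separates $y_z$ from all the other such points. Hence $N\ge2^{d/2}-1$. Only $O(d)$ components meet $S$, and we may take $d$ proportional to $n$.
\end{proof}

\section{Ghosts in Gaussian Data}\label{sec:gauss}

The training sets above were designed to produce ghosts. We now show that a sample from one Gaussian attains the exponent of the bound $(1+1/\eps)^d$.

\begin{theorem}\label{thm:gauss}
Fix $d\ge2$ and $0<\alpha<1$. Let $S$ be $n$ independent points from a nondegenerate Gaussian distribution on $\RR^d$, and let $\eps=n^{-\alpha}$. With probability tending to $1$, the number of ghosts is $\eps^{-d+o(1)}$.
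\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prp:pack}. The construction of $A$ commutes with invertible affine maps, so we may take the standard Gaussian.

Put $\ell=\log n$ and $\delta=2\eps\sqrt{2\ell}$. By a theorem of Geffroy~\cite{geffroy}, there is a positive sequence $\xi\to0$ such that, with probability tending to $1$, the hull $K$ lies between the balls of radii $(1\pm\xi)\sqrt{2\ell}$ about $0$. Call this event $\Omega$. On $\Omega$,
\[(1-\xi)\delta\le\eps W(w)\le(1+\xi)\delta\quad\text{for all unit }w.\]

Fix $0<\eta<1/4$. Let $\varphi$ be the standard normal density, and define $t>0$ by
\[n\delta\varphi(t)=(d-1+\eta)\log(1/\delta).\]
Then $t\sim\sqrt{2(1-\alpha)\ell}$, so on $\Omega$ the shell $Z=\{t-1/\ell\le|y|\le t\}$ lies in $K$.

A slab of width $(1+o(1))\delta$ at distance $t+O(1/\ell)$ from $0$ has mass $p=(1+o(1))\delta\varphi(t)$. Since $np=O(\ell)$, it contains no sample point with probability
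\begin{equation}\label{eq:empty}
(1-p)^n=(1+o(1))e^{-np}=\delta^{d-1+\eta+o(1)}.
\end{equation}
A slab of the same width that is closer to $0$ is less likely to be empty. Fix $y\in Z$. All estimates below are uniform in $y$.

\emph{Step 1: $y$ is accepted.} Suppose that $\Omega$ holds and $y\notin A$. Then for some unit $w$, the numbers $\ip w{x-y}$, $x\in S$, miss an open interval of length $(1-\xi)\delta$ inside $[-\delta,\delta]$. Move $w$ to the nearest point of a $(\delta/\ell)$-net of the sphere. Since $|x-y|\le3\sqrt\ell$, this changes each number by $o(\delta)$. Shrink the interval accordingly, and round its ends inwards to multiples of $\delta/\ell$. We find that one of $\delta^{-(d-1)}\ell^{O(1)}$ fixed slabs is empty. Each has width $(1-o(1))\delta$ and lies at distance at most $t+\delta$ from $0$. By~\eqref{eq:empty}, this has probability at most $\delta^{\eta+o(1)}\to0$.

\emph{Step 2: its component is small.} Choose coordinates with $y=|y|e_1$. Let $b_1=e_1$, and for $s\ge2$ let $b_s$ be the unit vector along $e_1+e_s/\ell$. Then
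\begin{equation}\label{eq:narrow}
|z|\le C\ell\max_s|\ip{b_s}z|\quad\text{for all }z.
\end{equation}
Put $h=\delta^{1-2\eta}$, and fix $s$ and a sign. Choose $\delta^{-(d-1)+o(1)}$ unit vectors $w$ within $\ell^{-2}$ of $b_s$, with pairwise angles at least $\delta\ell^2$. Each has $\ip wy=t+O(1/\ell)$. For each $w$, choose $\lfloor h/(2\delta)\rfloor$ disjoint open slabs of width $(1+2\xi)\delta$ inside $\{x:0<\pm\ip w{x-y}<h\}$. Let $X$ be the number of chosen slabs that are empty. By~\eqref{eq:empty}, $\mathrm EX=\delta^{-\eta+o(1)}\to\infty$.

Given the projection of a Gaussian point on one direction, its projection on a direction at angle $\theta$ is normal with standard deviation $\sin\theta$. So two different chosen slabs overlap in mass $O(p/\ell^2)=o(1/n)$. By~\eqref{eq:empty}, the probability that both are empty is at most $1+o(1)$ times the product of their separate probabilities. Hence $\mathrm EX^2\le\mathrm EX+(1+o(1))(\mathrm EX)^2$, and $X>0$ with probability tending to $1$. This holds for all $2d$ choices of $s$ and the sign.

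On $\Omega$, the middle hyperplane of an empty chosen slab is the zero set of a cut. So if $y+z$ lies in the component of $y$, then $|\ip{b_s}z|\le h+|z|/\ell^2$ for every $s$. By~\eqref{eq:narrow}, for large $n$ the component lies in the ball $B(y,r)$ with $r=2C\ell h$.

\emph{Step 3: its component is a ghost.} The expected number of sample points in $B(y,r)$ is
\[O(n\varphi(t)r^d)=\delta^{d(1-2\eta)-1+o(1)}.\]
This tends to $0$ because $d\ge2$ and $\eta<1/4$.

Thus each $y\in Z$ lies in a ghost of volume $O(r^d)$ with probability $1-o(1)$. By Fubini's theorem and Markov's inequality, such ghosts cover half of $Z$ with probability tending to $1$. The volume of $Z$ is at least $c/\ell$, so their number is at least $c/(\ell r^d)=\eps^{-d(1-2\eta)+o(1)}$. Since $\eta$ can be arbitrarily small, the theorem follows.
\end{proof}

\paragraph{Discussion of results.} For $\alpha>1/d$, a Gaussian sample has more ghosts than points. The ghosts found in the proof are small and lie in the tail of the distribution, so the theorem shows that the edge of the accepted set shatters. It does not show a large error rate. The ghosts of Theorem~\ref{thm:exact} behave differently: they contain fixed balls outside the support, and they persist as $n$ and $m$ tend to infinity.

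\section{Conclusion}\label{sec:conc}

Splitting projections into intervals lets FROCC separate clusters. It also creates accepted regions that contain no data and that no choice of directions removes. We determined their maximum number exactly when $d\ge k-1$, found the order of the number of components in each fixed dimension, and showed that Gaussian samples reach the worst-case exponent in $\eps$.

Three questions remain open. For $2\le d<k-1$, the bound~\eqref{eq:main} is not attained, and we do not know the exact maximum. We do not know whether $n$ points have at most $2^{O(n)}$ ghosts with a constant independent of $\eps$. Finally, our results concern the linear kernel, and the counts for the other kernels used in~\cite{frocc} may differ.

\end{document}
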